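# How Sparse Can the Constraints of a Constrained-Random-Number Generator Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constrained-random-number generator samples a word of length $n$ subject to $m$ parity checks, and fails when no admissible word satisfies them. Consider random binary checks of average weight at most $k=O(\log n)$ with a uniform right-hand side, and a set of $2^\kappa$ admissible words fixed in advance. When $m/n\to r$ and $\kappa/n\to h$ with $0<r<h<1$, the best failure probability that can be guaranteed for all such sets is shown to be
$$1-\exp\left(-\tfrac m2(1-\kappa/n)^k\right)+o(1).$$
It follows that Muramatsu's distributed source code, for finite-alphabet general sources and binary auxiliary words, keeps its rates with matrices too sparse to have the hash property, provided that the generators' distributions are reweighted. An erasure source shows that the row weight cannot be lowered in general.

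## I. Introduction

In the distributed source code of Muramatsu [1], which builds on [2], an encoder observing $x$ draws $w$ from a test channel $\mu(w|x)$ conditioned on a linear constraint $Aw=c$. It declares an error when the constraint has probability zero. The analysis covers arbitrary general sources and rests on the hash property [3], which some matrices of logarithmic row weight possess. We ask how sparse $A$ can be if the code is to work for every test channel of a given conditional entropy.

The logarithmic order is known. Martinian and Yedidia [4] showed that it is necessary for quantizing an erasure source. Sufficient conditions for arbitrary sets appear in [3], in work on sparse extractors [5], and in work on model counting [6], [7]. These conditions come from collision estimates, which make the cosets share the set almost equally. The present paper finds the exact threshold, at which the cosets can be far from balanced.

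There are three contributions.

- The minimax probability that a sparse binary coset misses a set is determined up to $o(1)$, in the regime stated in the abstract. Independent random checks are asymptotically the best ensemble, and subcubes are asymptotically the worst sets.
- For finite-alphabet sources and binary auxiliary words, a reweighted version of the code in [1] works with row weight $a\log n$ for every $a>1/\log\frac1{1-h}$. Here $h$ is the spectral conditional inf-entropy rate of the test channel. The matrices that produce the transmitted codewords need only bounded column weight.
- For $0<h<1$, the hash property is shown to require a strictly larger constant $a$. The ratio of the two constants is unbounded as $h\to0$.

No claim is made about the computational cost of sampling or decoding.

Section II fixes notation, and Section III states the minimax theorem and compares it with the hash property. Section IV proves the converse. Section V describes the code, and Sections VI and VII prove achievability. Supporting lemmas are collected in the Appendix.

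## II. Definitions and Notations

Words and matrices are over $\mathbb F_2$. The base of $\log$ is $2$, the binary entropy function is $H_b$, and the Hamming weight of $v$ is $|v|$. A *subcube* of dimension $s$ is obtained by fixing $n-s$ coordinates. We write
$$\mathfrak C_A(c)\equiv\{w:Aw=c\},\qquad \theta(v)\equiv1-\frac{2|v|}n,\qquad \sigma(w)\equiv\big((-1)^{w_i}\big)_{i=1}^n\in\mathbb R^n .$$
For a non-empty set $\mathcal U$ of words, $\sigma(\mathcal U)$ is the average of $\sigma(w)$ over $\mathcal U$. The *bias* of a check $a$ on $\mathcal U$ is the average of $(-1)^{a\cdot w}$ over $\mathcal U$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ are Euclidean.

The ensemble $\mathcal A(n,m,k)$ consists of $m\times n$ matrices with independent rows, each the sum of $k$ independent uniformly chosen unit vectors. Such a row $a$ has weight at most $k$ and satisfies
$$E\big[(-1)^{a\cdot v}\big]=\theta(v)^k. \tag{1}$$

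As in [1], a general source is an arbitrary sequence of random variables. The quantities $\overline H(\boldsymbol U|\boldsymbol V)$ and $\underline H(\boldsymbol U|\boldsymbol V)$ are the limit superior and limit inferior in probability of $-\frac1n\log\mu_{U^n|V^n}(U^n|V^n)$.

## III. Definition of Miss Probability

**Definition 1.** Let $A$ be a random $m\times n$ matrix, and let $c$ be uniform on $\mathbb F_2^m$ and independent of $A$. The *miss probability* is
$$\mathrm{Miss}(A,\kappa)\equiv\max_{\mathcal T\subset\mathbb F_2^n:\ |\mathcal T|\ge2^\kappa}\Pr\big(\mathcal T\cap\mathfrak C_A(c)=\emptyset\big).$$

**Theorem 1.** Let $0<r<h<1$. Let $m,\kappa,k$ be positive integers depending on $n$, with $m/n\to r$, $\kappa/n\to h$, and $k=O(\log n)$. Put
$$\lambda\equiv m(1-\kappa/n)^k .$$

(a) Every random $m\times n$ matrix $A$ with at most $km$ ones satisfies
$$\mathrm{Miss}(A,\kappa)\ge1-e^{-\lambda/2}-o(1).$$

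(b) If $A$ is drawn from $\mathcal A(n,m,k)$, then, uniformly over sets with $|\mathcal T|\ge2^\kappa$,
$$\Pr\Big(|\mathcal T\cap\mathfrak C_A(c)|\ge2^{-m-n/\ln n}|\mathcal T|\Big)\ge e^{-\lambda/2}-o(1).$$

Hence the minimum of $\mathrm{Miss}(A,\kappa)$ over the random matrices in (a) is $1-e^{-\lambda/2}+o(1)$.

Part (a) is proved in Section IV and part (b) in Section VI.

**Remark 1.** For a subcube of dimension $\kappa$, about $\lambda$ checks involve only fixed coordinates, and each is violated with probability $1/2$. The theorem says that no set of the same size presents a greater obstacle.

**Example 1 (comparison with the hash property).** Let $h=H_b(p)$ with $0<p<1/2$, and let $m/n\to r\in(0,h)$. By Theorem 1, each set of $2^{\lfloor hn\rfloor}$ words is met with probability tending to one when
$$n(1-h)^k\to0. \tag{2}$$
By Lemma 7 in Appendix E, an ensemble with image $\mathbb F_2^m$ and at most $km$ ones can have the hash property only when
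$$n(1-2p)^{2k}\to0. \tag{3}$$
Condition (3) is strictly stronger, because $H_b(p)>4p(1-p)$. The corresponding thresholds for $k/\log n$ are as follows.

| $h$ | Threshold (2) | Lower bound (3) for the hash property |
|---|---|---|
| $0.5$ | $1$ | $1.39$ |
| $0.1$ | $6.58$ | $13.17$ |

As $h\to0$, their ratio is asymptotic to $H_b(p)/(4p)$, which diverges.

## IV. Proof of Converse

The next lemma uses the splitting idea behind the van den Berg–Kesten inequality [8]. Let $A_{\mathcal V}$ denote the submatrix formed by the columns in $\mathcal V$.

**Lemma 1.** Let $A$ be a fixed $m\times n$ matrix with at most $km$ ones. Let $\mathcal V$ contain each column index independently with probability $\rho\in(0,1)$. Then
$$E\big[2^{\operatorname{rank}A_{\mathcal V}-m}\big]\le\exp\big(-\tfrac m2(1-\rho)^k\big).$$

*Proof.* Replace one column $g$ by the unit vectors in its support, each retained independently with probability $\rho$. Condition on the span $\mathcal L$ of the other retained columns.

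If $g\in\mathcal L$, then $g$ contributes nothing to the rank. Otherwise it adds one with probability $\rho$. In that case one of its replacements also lies outside $\mathcal L$, so the replacements add at least one with probability at least $\rho$. Thus $E[2^{\operatorname{rank}}]$ does not decrease.

After all columns have been replaced, the $j$-th unit vector occurs $k_j$ times, where $k_j$ is the weight of row $j$. Therefore
$$E\big[2^{\operatorname{rank}A_{\mathcal V}-m}\big]\le\prod_{j=1}^m\Big[1-\tfrac12(1-\rho)^{k_j}\Big]\le\exp\big(-\tfrac m2(1-\rho)^k\big),$$
where the last step uses $1-x\le e^{-x}$ and convexity. ∎

To prove Theorem 1(a), take $\rho\equiv\kappa/n+n^{-1/3}$ and choose $\mathcal V$ independently of $(A,c)$. Given $A$ and $\mathcal V$, the coset meets the subcube of words supported in $\mathcal V$ with probability $2^{\operatorname{rank}A_{\mathcal V}-m}$. Hence
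$$\Pr(|\mathcal V|\ge\kappa)\,\big[1-\mathrm{Miss}(A,\kappa)\big]\le\exp\big(-\tfrac m2(1-\rho)^k\big).$$
The first factor tends to one. Since $k=O(\log n)$, we have $m(1-\rho)^k=(1-o(1))\lambda$, so the right-hand side is $e^{-\lambda/2}+o(1)$. ∎

## V. Code Construction

Let $\mathcal I$ be a finite set of encoders. Encoder $i$ observes $X_i^n$ and the decoder observes $Y^n$. These are general correlated sources whose alphabets are finite for each $n$. Fix test channels $\mu_i(w_i|x_i)$ with outputs in $\mathbb F_2^n$, and let
$$\mu_{X^n_{\mathcal I}Y^nW^n_{\mathcal I}}(x_{\mathcal I},y,w_{\mathcal I})\equiv\mu_{X^n_{\mathcal I}Y^n}(x_{\mathcal I},y)\prod_{i\in\mathcal I}\mu_i(w_i|x_i). \tag{4}$$

Given $r_i\ge0$ and $R_i>0$, put $m_i\equiv\lfloor nr_i\rfloor$ and $l_i\equiv\lfloor nR_i\rfloor$. Draw the following independently for all $i$:

- a matrix $A_i$ from $\mathcal A(n,m_i,k_i)$;
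- a uniform vector $c_i\in\mathbb F_2^{m_i}$;
- an $l_i\times n$ matrix $G_i$ whose transpose is drawn from $\mathcal A(l_i,n,\Delta)$, where $\Delta$ is a constant.

Encoder $i$ draws $\widetilde W_i$ from the constrained distribution
$$\frac{\nu_i(w_i|x_i)}{\nu_i(\mathfrak C_{A_i}(c_i)|x_i)},\qquad w_i\in\mathfrak C_{A_i}(c_i), \tag{5}$$
and sends $G_i\widetilde W_i$. It declares an error if the denominator vanishes. This is the encoder of [1] with a distribution $\nu_i$ in place of $\mu_i$. When $r_i=0$, there is no constraint and we take $\nu_i=\mu_i$.

Write $\mathcal I'^{\complement}\equiv\mathcal I\setminus\mathcal I'$. For a small $\varepsilon>0$, let $\overline{\mathcal T}$ be the set of $(w_{\mathcal I},y)$ satisfying
$$\mu(w_{\mathcal I'}|w_{\mathcal I'^{\complement}},y)\ge2^{-n[\overline H(\boldsymbol W_{\mathcal I'}|\boldsymbol W_{\mathcal I'^{\complement}},\boldsymbol Y)+\varepsilon]}$$
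for every non-empty $\mathcal I'\subset\mathcal I$, with conditional probabilities taken from (4). The decoder outputs the unique $\widehat W_{\mathcal I}$ with $(\widehat W_{\mathcal I},Y^n)\in\overline{\mathcal T}$ that agrees with all constraints and received codewords. If there is no unique such word, or an encoder has failed, it outputs an error symbol.

**Theorem 2.** Assume that
$$\sum_{i\in\mathcal I'}[r_i+R_i]>\overline H(\boldsymbol W_{\mathcal I'}|\boldsymbol W_{\mathcal I'^{\complement}},\boldsymbol Y) \tag{6}$$
for every non-empty $\mathcal I'\subset\mathcal I$. For each $i$ with $r_i>0$, assume that $k_i=O(\log n)$ and that there are integers $\kappa_i$ with $\kappa_i/n\to h_i\in(r_i,1)$ such that
$$\Pr\big(\mu_i(W_i^n|X_i^n)>2^{-\kappa_i}\big)\to0,\qquad n(1-\kappa_i/n)^{k_i}\to0. \tag{7}$$
Then there are constants $\Delta,\varepsilon$ and distributions $\nu_i$, not depending on the drawn matrices or vectors, with the following property. The law of $(X^n_{\mathcal I},Y^n,\widehat W_{\mathcal I})$, averaged over the code ensemble, is within total variation $o(1)$ of (4).

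Consequently, suppose that reproductions computed from $(W^n_{\mathcal I},Y^n)$ meet given distortion constraints with probability tending to one. Then some sequence of fixed codes does so as well, with rates at most $R_i$ and with every $A_i$ of full row rank.

**Remark 2.** Suppose that $0<r_i<\underline H(\boldsymbol W_i|\boldsymbol X_i)$, as in [1, Theorem 2]. Take $\kappa_i=\lfloor h_in\rfloor$ with $h_i$ slightly below $\underline H(\boldsymbol W_i|\boldsymbol X_i)$. Then (7) holds for $k_i=\lceil a\log n\rceil$ whenever
$$a\log\frac1{1-\underline H(\boldsymbol W_i|\boldsymbol X_i)}>1 .$$
Lossless reproduction corresponds to $W_i^n=X_i^n$ and $r_i=0$. Since no product structure is used, words of $\ell n$ bits are covered by replacing $n$ with $\ell n$ and measuring rates per bit.

**Example 2 (optimality of the row weight).** For a memoryless source and test channel with $h=H(W|X)\in(r,1)$, we may take $\kappa=\lfloor hn-n^{2/3}\rfloor$. Condition (7) then reduces to (2).

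To see that (2) is needed, consider the erasure source of [4]. Each letter is erased with probability $h$ and is otherwise a uniform bit. The test channel fills the erasures uniformly, so $H(W|X)=h$. The distortion is zero if all unerased letters are reproduced and one otherwise, a measure permitted in [1].

Fix any $c$ and any $m\times n$ matrix $A$ of rank $m$ with at most $km$ ones. Let $\mathcal V$ be the erased set. The coset contains a word of zero distortion exactly when $c+AW^n$ lies in the column space of $A_{\mathcal V}$. Since $AW^n$ is uniform and independent of $\mathcal V$, Lemma 1 bounds this probability by $\exp(-\frac m2(1-h)^k)$. Thus, when $m/n\to r>0$, any code whose reproductions lie in the coset needs (2), whatever its encoder.

**Remark 3.** The reweighting cannot be omitted from Theorem 2. Lemma 8 in Appendix E gives a test channel for which the choice $\nu_i=\mu_i$ fails between thresholds (2) and (3).

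## VI. Proof of Theorem 1(b)

We impose the checks one at a time. The main point is that the surviving words are unlikely ever to concentrate on a subcube of dimension appreciably below $\kappa$. This controls the chance that the next check is nearly constant on them. All other checks together cost only $o(n)$ bits beyond the expected halving.

A subsequence violating the claim would have bounded $\lambda$, so we assume $\lambda=O(1)$. Then $k=\Theta(\log n)$. Choose $\delta\in(0,1/2)$ with $H_b(\delta)=(h-r)/3$, and a constant $\omega\in(0,1)$ with $(1-2\delta)^k\le n^{-\omega}$ for large $n$. Put
$$L\equiv n^{1-\omega/4},\quad \gamma\equiv(\ln n)^{-2},\quad \tau\equiv\gamma^2,\quad t\equiv4\gamma^{-2}\ln n,\quad s\equiv\kappa-\tau n-nH_b(\gamma).$$
All estimates below hold for large $n$, uniformly in $\mathcal T$.

Take $\mathcal S\subset\mathcal T$ and $b\in[-1,1]^n$ from Lemma 2 in Appendix A. Let $\mathcal S_j$ consist of the words of $\mathcal S$ satisfying the first $j$ equations of $Aw=c$.

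Call an ordered pair $(w,w')$ *extreme* if $|\theta(w+w')|>1-2\delta$. Each word has at most $2^{1+nH_b(\delta)}$ extreme partners. Call a pair *aligned* if it is not extreme and
$$\langle\sigma(w)-b,\sigma(w')-b\rangle>\tau n .$$
Let $N_j$ be the number of aligned pairs in $\mathcal S_j$. Time $j$ is *good* if
$$|\mathcal S_j|\ge2^{-j-L}|\mathcal S| \tag{8}$$
and
$$N_j\le4^{-j}2^{-4L}|\mathcal S|^2. \tag{9}$$

*Step 1: Aligned pairs remain rare.* By (1), a non-extreme pair satisfies one random equation with probability at most $(1+n^{-\omega})/4$. Hence
$$E[N_j]\le4^{-j}e^{n^{1-\omega}}\cdot4(n+1)2^{-\tau^3n/4}|\mathcal S|^2\le4^{-j}2^{-5L}|\mathcal S|^2,$$
where the first inequality uses Lemma 2(iii) and the second uses $L=o(\tau^3n)$. By Markov's inequality, (9) holds for all $j\le m$ except with probability at most $(m+1)2^{-L}$.

*Step 2: At a good time, no small subcube holds many survivors.* Let $j$ be good, and let $\mathcal U\subset\mathcal S_j$ satisfy $|\mathcal U|\ge2^{-t-1}|\mathcal S_j|$. By (8) and Lemma 2(i), $|\mathcal U|\ge2^{(h-r-o(1))n}$. The fraction of extreme pairs in $\mathcal U$ is therefore at most $2^{-(h-r)n/2}$. By (8) and (9), the fraction of aligned pairs is at most $2^{2t+2-2L}$.

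The inner product above never exceeds $4n$. Averaging it over all pairs in $\mathcal U$ gives
$$\|\sigma(\mathcal U)-b\|^2\le\tau n+4n\big[2^{-(h-r)n/2}+2^{2t+2-2L}\big]\le2\tau n .$$

Suppose that the coordinates in a set $\mathcal F$ are constant on $\mathcal U$. Then $|\sigma_i(\mathcal U)|=1$ for $i\in\mathcal F$, and the Cauchy–Schwarz inequality gives
$$\sum_{i\in\mathcal F}\frac{1-|b_i|}2\le\frac{\sqrt n}2\,\|\sigma(\mathcal U)-b\|\le\gamma n .$$
Lemma 2(ii) and the concavity of $H_b$ now yield
$$\kappa-\tau n\le n-|\mathcal F|+nH_b(\gamma).$$
Thus every subcube containing at least $2^{-t-1}|\mathcal S_j|$ words of $\mathcal S_j$ has dimension at least $s$.

*Step 3: Nearly constant checks.* At a good time $j<m$, let $\psi_j$ be the bias of row $j+1$ on $\mathcal S_j$, and let $c_{j+1}$ be the corresponding bit of $c$. Then
$$|\mathcal S_{j+1}|=\tfrac12\big[1+(-1)^{c_{j+1}}\psi_j\big]\,|\mathcal S_j|. \tag{10}$$
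By Step 2 and Lemma 3 in Appendix B, the conditional probability of $|\psi_j|>1-1/n$, given the first $j$ equations, is at most
$$q\equiv(1-s/n+\gamma)^k+2n^{-2}.$$
Since $k[\tau+H_b(\gamma)+\gamma]\to0$ and $h<1$, we have $mq=\lambda+o(1)$.

Say that an *accident* occurs at time $j$ if $j$ is good and $(-1)^{c_{j+1}}\psi_j<-(1-1/n)$. The bit $c_{j+1}$ is uniform and independent of the row and the past. An accident therefore has conditional probability at most $q/2$ given any past. The probability of no accident is at least
$$(1-q/2)^m=e^{-\lambda/2}-o(1). \tag{11}$$

*Step 4: The other checks.* At a good time, (1) and the bound on extreme pairs give
$$E[\psi_j^2\mid\text{past}]=\frac1{|\mathcal S_j|^2}\sum_{w,w'\in\mathcal S_j}\theta(w+w')^k\le2n^{-\omega}.$$
Let $\Lambda$ be the sum of $2|\psi_j|\log n$ over all good times $j<m$. Then $E[\Lambda]=O(n^{1-\omega/2}\log n)=o(L)$, so $\Lambda\le L$ with probability $1-o(1)$.

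By convexity, $-\log(1-x)\le2x\log n$ for $0\le x\le1-1/n$. At a good time without an accident, (10) therefore implies
$$\log|\mathcal S_{j+1}|\ge\log|\mathcal S_j|-1-2|\psi_j|\log n. \tag{12}$$

With probability at least $e^{-\lambda/2}-o(1)$, condition (9) holds at all times, no accident occurs, and $\Lambda\le L$. On this event, induction using (12) proves (8) for every $j\le m$. Finally,
$$|\mathcal T\cap\mathfrak C_A(c)|\ge|\mathcal S_m|\ge\frac{2^{-m-L-\tau n}}{n+1}|\mathcal T|\ge2^{-m-n/\ln n}|\mathcal T|. \qquad∎$$

## VII. Proof of Theorem 2

We first choose $\nu_i$ for $r_i>0$. Call $x_i$ *usable* if the set $\{w:\mu_i(w|x_i)\le2^{-\kappa_i}\}$ has conditional probability at least $1/2$. For usable $x_i$, condition $\mu_i(\cdot|x_i)$ on this set, which at most doubles each probability. Apply Lemma 5 in Appendix C to the result, and let $\nu_i(\cdot|x_i)$ be the distribution it provides. For other $x_i$, put $\nu_i=\mu_i$.

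By (7), $X_i^n$ is usable with probability tending to one, and the conditioning removes $o(1)$ mass on average. Given the sources, the $\widetilde W_i$ are independent, because the pairs $(A_i,c_i)$ are independent. By Lemma 5(i), the law of $(X^n_{\mathcal I},Y^n,\widetilde W_{\mathcal I})$ is therefore within $o(1)$ of (4). In particular, $(\widetilde W_{\mathcal I},Y^n)\in\overline{\mathcal T}$ with probability tending to one. It remains to show that the decoder recovers $\widetilde W_{\mathcal I}$.

Let $\mathcal R$ be the event that every encoder outputs a word $w_i$ whose probability (5) is at most $2^{m_i+1+2n/\ln n}\mu_i(w_i|x_i)$. Lemma 5(ii) gives $\Pr(\mathcal R)\to1$. An output $w_i$ requires $c_i=A_iw_i$, which has probability $2^{-m_i}$. Hence
$$\Pr\big(\widetilde W_{\mathcal I}=w_{\mathcal I},\ \mathcal R\ \big|\ x_{\mathcal I},y,A_{\mathcal I},G_{\mathcal I}\big)\le2^{o(n)}\prod_{i\in\mathcal I}\mu_i(w_i|x_i). \tag{13}$$

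Choose $\delta\in(0,1/2)$ with $H_b(\delta)\le\min_iR_i/5$, and call $v$ *central* if $\delta n\le|v|\le(1-\delta)n$. Choose $\varepsilon>0$ so that each inequality in (6) has slack greater than $(2|\mathcal I|+2)\varepsilon$. Take $\Delta$ large enough for Lemma 6 in Appendix D to apply to every $i$. With probability tending to one, all non-zero words in the kernels of the $G_i$ are central. For a fixed central $v$, that lemma and (1) give
$$\Pr(A_iv=0,\ G_iv=0)\le2^{-m_i}\big[1+(1-2\delta)^{k_i}\big]^{m_i}2^{-l_i+\varepsilon n}\le2^{-n[r_i+R_i-2\varepsilon]}, \tag{14}$$
where we use $k_i\to\infty$ when $r_i>0$.

Fix $(w_{\mathcal I},y)$. Let $\mathcal E(w_{\mathcal I},y)$ be the event that some $w'_{\mathcal I}\ne w_{\mathcal I}$ satisfies $(w'_{\mathcal I},y)\in\overline{\mathcal T}$ and has each non-zero difference $w_i+w_i'$ central and in $\ker A_i\cap\ker G_i$. This event depends only on the matrices.

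At most $2^{n[\overline H(\boldsymbol W_{\mathcal I'}|\boldsymbol W_{\mathcal I'^{\complement}},\boldsymbol Y)+\varepsilon]}$ candidates differ from $w_{\mathcal I}$ exactly in the components $\mathcal I'$. Thus (14) and the choice of $\varepsilon$ give
$$\Pr\big(\mathcal E(w_{\mathcal I},y)\big)\le2^{|\mathcal I|}2^{-\varepsilon n}.$$
By (13), the probability that both $\mathcal R$ and $\mathcal E(\widetilde W_{\mathcal I},Y^n)$ occur is at most $2^{-\varepsilon n+o(n)}$. Therefore $\widehat W_{\mathcal I}=\widetilde W_{\mathcal I}$ with probability tending to one, which proves the first assertion.

A rank-deficient $A_i$ gives an empty coset with probability at least $1/2$. Theorem 1(b) with $\mathcal T=\mathbb F_2^n$ thus shows that $A_i$ has full row rank with probability tending to one. The average probability of violating the distortion constraints tends to zero. By Markov's inequality, we can fix the matrices, the vectors, and the generators' randomness as claimed. ∎

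## Appendix

### A. A Subset with Few Aligned Pairs

The following energy-increment argument is in the spirit of the regularity lemma for distributions in [9].

**Lemma 2.** For every non-empty $\mathcal T\subset\mathbb F_2^n$ and $\tau\in(0,1]$, there are $\mathcal S\subset\mathcal T$ and $b\in[-1,1]^n$ such that:

(i) $|\mathcal S|\ge2^{-\tau n}|\mathcal T|/(n+1)$;

(ii) $\sum_iH_b\big(\frac{1-|b_i|}2\big)\ge\log|\mathcal T|-\tau n$;

(iii) for each $w'$, at most $4(n+1)2^{-\tau^3n/4}|\mathcal S|$ words $w\in\mathcal S$ satisfy $\langle\sigma(w)-b,\sigma(w')-b\rangle>\tau n$.

*Proof.* Let $\mathcal T'$ maximize $\log|\mathcal U|+\tau\|\sigma(\mathcal U)\|^2$ over non-empty $\mathcal U\subset\mathcal T$, and put $b\equiv\sigma(\mathcal T')$. Comparison with $\mathcal U=\mathcal T$ gives $\log|\mathcal T'|\ge\log|\mathcal T|-\tau n$. Subadditivity of entropy then gives (ii).

The function $\langle b,\sigma(w)-b\rangle$ is at most $n$ and has mean zero on $\mathcal T'$. Let $\mathcal S$ be the subset of $\mathcal T'$ on which it is at least $-1$. Then $|\mathcal S|\ge|\mathcal T'|/(n+1)$, which gives (i).

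For non-empty $\mathcal U\subset\mathcal S$, we have
$$\|\sigma(\mathcal U)\|^2-\|b\|^2=\|\sigma(\mathcal U)-b\|^2+2\langle b,\sigma(\mathcal U)-b\rangle\ge\|\sigma(\mathcal U)-b\|^2-2 .$$
The maximality of $\mathcal T'$ therefore implies
$$|\mathcal U|\le4(n+1)\,2^{-\tau\|\sigma(\mathcal U)-b\|^2}|\mathcal S| .$$
Apply this to the set in (iii), if it is non-empty. Since $\|\sigma(w')-b\|^2\le4n$, the Cauchy–Schwarz inequality gives $\|\sigma(\mathcal U)-b\|^2\ge\tau^2n/4$. ∎

### B. Nearly Constant Checks

The rank estimate in this proof is Chang's lemma [10], with the entropy proof of [11].

**Lemma 3.** Let $\mathcal Z\subset\mathbb F_2^n$ be non-empty, $\gamma>0$, $0\le s\le n$, and $t\equiv4\gamma^{-2}\ln n$. Assume that every subcube containing at least $2^{-t-1}|\mathcal Z|$ words of $\mathcal Z$ has dimension at least $s$. Then a row $a$ of $\mathcal A(n,m,k)$ has absolute bias greater than $1-1/n$ on $\mathcal Z$ with probability at most
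$$(1-s/n+\gamma)^k+2n^{-2}.$$

*Proof.* Let $\mathcal D$ be the span of all vectors with absolute bias greater than $1-1/n$, and choose a basis from among those vectors. Each basis vector takes its minority value on less than a fraction $1/(2n)$ of $\mathcal Z$. Hence at least half of $\mathcal Z$ lies in a single coset of $\mathcal C\equiv\mathcal D^\perp$. By (1),
$$\Pr(a\in\mathcal D)=\frac1{|\mathcal C|}\sum_{v\in\mathcal C}\theta(v)^k .$$
It therefore suffices to show that each of the two sets $\{v\in\mathcal C:\pm\theta(v)>1-s/n+\gamma\}$ has density less than $n^{-2}$ in $\mathcal C$.

Suppose that one of them, $\mathcal U$, has density at least $n^{-2}$. Put $\mathcal F\equiv\{i:|\sigma_i(\mathcal U)|\ge\gamma\}$. Then
$$1-\frac sn+\gamma<\frac1n\sum_i|\sigma_i(\mathcal U)|\le\frac{|\mathcal F|}n+\gamma,$$
so $|\mathcal F|>n-s$.

Let $\mathcal F'\subset\mathcal F$ index a maximal family of coordinates that are linearly independent as functionals on $\mathcal C$. Under the uniform law on $\mathcal C$, these coordinates are independent fair bits. With divergence measured in nats,
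$$2\ln n\ge D(\mathrm{Unif}_{\mathcal U}\|\mathrm{Unif}_{\mathcal C})\ge\sum_{i\in\mathcal F'}\frac{\sigma_i(\mathcal U)^2}2\ge\frac{|\mathcal F'|\gamma^2}2,$$
where the second inequality uses data processing, subadditivity of entropy, and Pinsker's inequality.

Thus $|\mathcal F'|\le t$, and restriction to $\mathcal F$ takes at most $2^t$ values on any coset of $\mathcal C$. Some value is shared by at least $2^{-t-1}|\mathcal Z|$ words of $\mathcal Z$. They lie in a subcube of dimension $n-|\mathcal F|<s$, a contradiction. ∎

### C. Reweighting the Generator

In this section, the assumptions of Theorem 1(b) hold, $\lambda\to0$, and $\mathfrak C\equiv\mathfrak C_A(c)$.

**Lemma 4.** There is a sequence $\eta_n\to0$ such that every function $Q:\mathbb F_2^n\to[0,2^{1-\kappa}]$ of total mass at least $1/n$ satisfies
$$\Pr\big(Q(\mathfrak C)\ge2^{-m-2n/\ln n}\big)\ge1-\eta_n .$$

*Proof.* Words with $Q(w)\le2^{-2n}$ have total mass at most $2^{-n}$. Hence one of the sets
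$$\mathcal T_l\equiv\{w:2^{-l-1}<Q(w)\le2^{-l}\},\qquad \kappa-1\le l<2n,$$
has mass at least $1/(4n^2)$. Its size is at least $2^l/(4n^2)\ge2^{\kappa'}$, where $\kappa'\equiv\kappa-\lceil\log(8n^2)\rceil$. We still have $m(1-\kappa'/n)^k\to0$. Theorem 1(b) gives
$$Q(\mathfrak C)\ge2^{-l-1}|\mathcal T_l\cap\mathfrak C|\ge\frac{2^{-m-n/\ln n}}{8n^2}$$
with probability tending to one, uniformly in $Q$. ∎

The next lemma turns the ability to meet every large set into the ability to sample. It is an approximate form of matrix scaling [12], and is related to Artstein's theorem on selections from random sets [13].

**Lemma 5.** Let $n$ be large and let $\mu\le2^{1-\kappa}$ be a probability distribution. There is a distribution $\nu$ with the same support such that $\widetilde W\sim\nu(\cdot|\mathfrak C)$, set to an error symbol when $\nu(\mathfrak C)=0$, has the following properties.

(i) The law of $\widetilde W$, averaged over $(A,c)$, is within total variation $2\eta_n+1/n$ of $\mu$.

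(ii) Except with probability at most $3\eta_n+2/n$, no error occurs and
$$\nu(\widetilde W)/\nu(\mathfrak C)\le2^{m+2n/\ln n}\mu(\widetilde W).$$

*Proof.* Let $\mathcal H$ be the event $\mu(\mathfrak C)>0$. Lemma 4 gives $\Pr(\mathcal H)\ge1-\eta_n$. Let $\mu_{\min}$ be the least positive value of $\mu$, and put $M\equiv\ln(n/\mu_{\min})$. Choose $\phi:\operatorname{supp}\mu\to[0,M]$ to maximize
$$J(\phi)\equiv\sum_w\mu(w)\phi(w)-E\Big[\ln\sum_{w\in\mathfrak C}\mu(w)e^{\phi(w)}\ \Big|\ \mathcal H\Big],$$
and let $\nu$ be proportional to $\mu e^\phi$.

Let $\widetilde\mu$ be the law of $\widetilde W$ given $\mathcal H$. Then $\partial J/\partial\phi(w)=\mu(w)-\widetilde\mu(w)$. At the maximum, $\mu(w)>\widetilde\mu(w)$ forces $\phi(w)=M$, and $\mu(w)<\widetilde\mu(w)$ forces $\phi(w)=0$. Consequently,
$$d_{\mathrm{TV}}(\mu,\widetilde\mu)\le\min\big\{\mu(\phi=M),\ \widetilde\mu(\phi=0)\big\}.$$

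If the first term is at least $1/n$, Lemma 4 shows that $\mathfrak C$ meets $\{\phi=M\}$ with probability at least $1-\eta_n$, also conditionally on $\mathcal H$. When it does, $\sum_{w\in\mathfrak C}\mu(w)e^{\phi(w)}\ge n$, so a word with $\phi=0$ is selected with probability at most $1/n$. In either case, $d_{\mathrm{TV}}(\mu,\widetilde\mu)\le\eta_n+1/n$. This proves (i).

For (ii), let $u$ be the largest value of $\phi$ with $\mu(\phi\ge u)\ge1/n$. Lemma 4, applied to $\mu$ restricted to $\{\phi\ge u\}$, gives
$$\sum_{w\in\mathfrak C}\mu(w)e^{\phi(w)}\ge e^u\,2^{-m-2n/\ln n}$$
except with probability at most $\eta_n$. Since $\mu(\phi>u)<1/n$, part (i) shows that no error occurs and $\phi(\widetilde W)\le u$, except with probability at most $2\eta_n+2/n$. Together these give (ii). ∎

### D. Matrices of Bounded Column Weight

The following estimate is of a standard type [14].

**Lemma 6.** Let $R,\varepsilon>0$ and $l\equiv\lfloor nR\rfloor$. Let $\delta\in(0,1/2)$ satisfy $H_b(\delta)\le R/5$, and draw the transpose of $G$ from $\mathcal A(l,n,\Delta)$. For every sufficiently large even constant $\Delta$:

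(i) $\Pr(Gv=0)\le2^{-l+\varepsilon n}$ whenever $|v|\ge\delta n$ and $n$ is large;

(ii) with probability tending to one, every non-zero $v\in\ker G$ satisfies $\delta n\le|v|\le(1-\delta)n$.

*Proof.* For $|v|=u$, Fourier inversion gives
$$\pi(u)\equiv\Pr(Gv=0)=2^{-l}\sum_{y\in\mathbb F_2^l}\Big(1-\frac{2|y|}l\Big)^{\Delta u}\le2^{1-l}\big(1+e^{-2\Delta u/l}\big)^l .$$
This proves (i) for large $\Delta$. It also shows that $\pi$ is non-increasing, since $\Delta$ is even.

If $Gv=0$, the $\Delta u$ chosen unit vectors can be matched into equal pairs. Thus $\pi(u)\le(\Delta u/l)^{\Delta u/2}$. Put $u_0\equiv\lfloor l/(2\Delta)\rfloor$, and take $\Delta$ so large that $(e\Delta n/l)2^{2-\Delta/2}\le1$. Then
$$\sum_{u=1}^{u_0}\binom nu\pi(u)\le\sum_{u=1}^{u_0}\Big[\frac{e\Delta n}l\Big(\frac{\Delta u}l\Big)^{\Delta/2-1}\Big]^u\le\sum_{u=1}^{u_0}\Big(\frac{\Delta u}l\Big)^u\le\frac{4\Delta}l .$$
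For $u>u_0$, we have $\pi(u)\le\pi(u_0)\le2^{\Delta/2-l/4}$. At most $2^{1+nR/5}$ words have weight outside $[\delta n,(1-\delta)n]$, so a union bound proves (ii). ∎

### E. Comparison with the Hash Property

An ensemble with image $\mathbb F_2^m$ has the *hash property*, in the form used in [1], if there are $\alpha_n\to1$ and $\beta_n\to0$ with the following property. For each $w$, those probabilities $\Pr(Aw'=Aw)$, $w'\ne w$, that exceed $\alpha_n2^{-m}$ have sum at most $\beta_n$.

In this section, $m/n\to r$, $0<p<1/2$, and $0<r<h=H_b(p)$. The vector $B$ has $n$ independent Bernoulli($p$) coordinates and law $P_B$. We put $\vartheta\equiv1-2p$. The first lemma uses Gallager's entropy argument [14].

**Lemma 7.** If an ensemble of matrices with at most $km$ ones has the hash property, then $n\vartheta^{2k}\to0$.

*Proof.* Let $Q$ be $P_B$ conditioned on the set where $P_B(w)\le2^{-(r+h)n/2}$. The complement of this set has exponentially small probability. The hash property gives
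$$E_A\Big[\sum_cQ(\mathfrak C_A(c))^2\Big]\le\alpha_n2^{-m}+(1+\beta_n)\max_wQ(w)=(1+o(1))2^{-m}.$$
Shannon entropy dominates collision entropy, so Jensen's inequality shows that the mean syndrome entropy under $Q$ is at least $m-o(1)$. By concavity of entropy, $H(AB|A)\ge m-o(1)$ as well.

On the other hand, a row of weight $k_j$ has bias $\vartheta^{k_j}$ under $P_B$. Subadditivity, Pinsker's inequality, and convexity give
$$H(AB|A)\le m-\frac{m\vartheta^{2k}}{2\ln2}.$$
The two bounds prove the claim. ∎

**Lemma 8.** Draw $A$ from $\mathcal A(n,m,k)$, and assume $n(1-h)^k\to0$ and $n\vartheta^{2k}\to\infty$. For $X^n$ uniform on $\mathbb F_2^n$, there is a test channel with $\underline H(\boldsymbol W|\boldsymbol X)=h$ and $|W^n+X^n|/n\to p$ whose unweighted generator gives $|\widetilde W+X^n|/n\to1/2$. Both limits are in probability.

*Proof.* Let $\mathcal D\equiv\{c:\sum_j(-1)^{c_j}\ge m\vartheta^k/2\}$. With probability tending to one, $|\theta(B)-\vartheta|\le n^{-1/3}$. Given such a $B$, the bits of $AB$ are independent with bias $(1+o(1))\vartheta^k$. Chebyshev's inequality gives $\Pr(AB\in\mathcal D)\to1$ and, for uniform $c$, $\Pr(c\in\mathcal D)\to0$. Since
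$$E\big[2^mP_B(\mathfrak C_A(c));\ c\notin\mathcal D\big]=\Pr(AB\notin\mathcal D),$$
the variable $2^mP_B(\mathfrak C_A(c))$ tends to zero in probability. Choose $\epsilon_n\to0$ so slowly that it still does so after division by $\epsilon_n$.

Let $W^n\equiv X^n+N$, where $N$ is independent of $X^n$ and has law $(1-\epsilon_n)P_B+\epsilon_n\mathrm{Unif}$. This channel has the stated entropy rate and distortion. The generator conditions $N$ on the syndrome $c+AX^n$, which is uniform and independent of $A$.

By Theorem 1(b), the coset is non-empty with probability tending to one, and then the uniform component gives it mass at least $\epsilon_n2^{-m}$. The generated noise therefore comes from the uniform component with probability tending to one. Averaged over the syndrome, a uniform point of the coset takes each value with probability at most $2^{-n}$. Its relative weight thus tends to $1/2$. ∎
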